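# Staircase Compatibility and Total Unimodularity: A Short Proof by Rounding Tail Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the *Clique Problem with Multiple-Choice constraints (CPMC)* on staircase instances in which every node has a neighbour in each other subset of the partition. For these instances, Bärmann, Gellermann, Merkert and Schneider described the convex hull of the feasible solutions by a system of polynomial size whose matrix is totally unimodular and cographic. We give a simpler, self-contained proof of their result. Each constraint compares the sums of the variables over two final segments of the ordered subsets, and it stays valid when these sums are rounded down. This one observation yields both total unimodularity and an explicit decomposition of every fractional solution, without any criterion for total unimodularity or any theorem on integral polyhedra.

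**Keywords:** Clique Problem with Multiple-Choice Constraints, Staircase Compatibility, Total Unimodularity, Rounding

**Mathematics Subject Classification:** 90C27 - 90C57 - 90C10

## 1 Introduction

Many integer programs pick one option from each of several ordered lists, such as starting times or flow ranges. Their constraints can often be written as

$$\sum_{v\in S}x_v-\sum_{v\in T}x_v\le b, \tag{1}$$

where $S$ and $T$ are final segments of the lists and $b$ is an integer. Such an inequality remains true when both sums are rounded down.

We apply this fact to the *Clique Problem with Multiple-Choice constraints (CPMC)*, which asks for a clique meeting each of the $m$ subsets of an $m$-partite graph $G=(V,E)$. Bärmann, Gellermann, Merkert and Schneider [BGMS18] introduced its *staircase* case. They assume throughout, as we do, that every node has a neighbour in each other subset. Their main result is that an explicit system of $O(m|V|)$ linear constraints then has the following properties.

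1. Its integer solutions are exactly the incidence vectors of the feasible cliques [BGMS18, Proposition 3.2].
2. Its matrix is totally unimodular [BGMS18, Theorem 3.4].
3. Its matrix is cographic, and the system is equivalent to a dual network flow problem [BGMS18, Theorem 3.6].
4. Each of its solutions is a convex combination of feasible cliques obtained by threshold rounding [BGMS18, Theorem 3.10].

We prove all four statements under the same hypotheses. The original proof of total unimodularity relies on the criterion of Ghouila-Houri [GH62]. A second treatment, based on Zuckerberg's geometric method, is announced in [BS22] for the online supplement of that article. In our proof, total unimodularity comes from a uniqueness argument: if a system of equations of type (1) has only one solution, then this solution equals its own rounding and is therefore integral.

The ingredients have a long history. Passing to cumulative variables and rounding them at a common threshold is taken from [BGMS18]; see [MSSU01] for the scheduling case and [BTV99] for threshold rounding as a method of proving integrality. Rounding partial sums goes back at least to [Mad49] and appears in integer programming in [BOR80]. The link between unimodularity and integral inverses is the one used in [VD68]. Describing relations closed under minimum and maximum by monotone bounds is a standard idea from the theory of sublattices [Top76]. Our contribution is the shorter proof assembled from these ideas.

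Section 2 recalls the definitions, and Section 3 contains the complete proof. In Section 4, we compare it with the earlier arguments, before we conclude in Section 5.

## 2 Staircase Compatibility

The two definitions below are due to [BGMS18].

**Definition 2.1** (CPMC). *An instance consists of a graph $G=(V,E)$ and a partition $\mathcal V=\{V_1,\dots,V_m\}$ of $V$ into non-empty stable sets. A* selection *is a set $\{v_1,\dots,v_m\}$ with $v_i\in V_i$ for all $i$. It is* feasible *if it is a clique.*

**Definition 2.2** (Staircase Compatibility). *Suppose that each $V_i$ carries a total order. The instance is* staircase *if the following holds for all $i\ne j$. The neighbours in $V_j$ of any node of $V_i$ are consecutive, and*

$$\{v,w'\},\{v',w\}\in E\ \Longrightarrow\ \{v,w\},\{v',w'\}\in E \tag{2}$$

*whenever $v<v'$ in $V_i$ and $w<w'$ in $V_j$.*

Of these two conditions, we only need (2). We use it in the following form, where $\wedge$ and $\vee$ denote the minimum and the maximum. For $v,v'\in V_i$ and $w,w'\in V_j$,

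$$\{v,w\},\{v',w'\}\in E\ \Longrightarrow\ \{v\wedge v',\,w\wedge w'\},\ \{v\vee v',\,w\vee w'\}\in E. \tag{3}$$

If the two given edges cross, this is (2). Otherwise, the right-hand side just repeats them.

From now on, $(G,\mathcal V)$ is a staircase instance in which every node has a neighbour in each other subset. For $v\in V_i$ and $j\ne i$, we write $\mu_j(v)$ for the smallest neighbour of $v$ in $V_j$.

**Example 2.3** ([BGMS18, Example 2.4]). *Take $V_1=\{a_1<a_2<a_3\}$ and $V_2=\{b_1<b_2<b_3\}$. Join $a_1$ to $b_1$ and $b_2$, and join each of $a_2,a_3$ to $b_2$ and $b_3$. Then $\mu_2$ maps $a_1,a_2,a_3$ to $b_1,b_2,b_2$, and $\mu_1$ maps $b_1,b_2,b_3$ to $a_1,a_1,a_2$.*

## 3 Structural Properties

For $v\in V_i$, let $T_v:=\{u\in V_i\mid u\ge v\}$. We call these sets, together with the empty set, *tails*, and we denote the family of all tails by $\mathcal T$. We write $\chi^T$ for the incidence vector of a set $T$ and put $x(T):=\sum_{v\in T}x_v$. Since $T_v\setminus\{v\}$ is a tail and

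$$x_v=x(T_v)-x(T_v\setminus\{v\}), \tag{4}$$

a vector is determined by its tail sums.

The linear relaxation of Model (5) in [BGMS18] reads

$$\begin{aligned}
x(V_i)&=1 &&(\forall i) &&\text{(5a)}\\
x(T_v)&\le x(T_{\mu_j(v)}) &&(\forall i\ne j)(\forall v\in V_i) &&\text{(5b)}\\
x_v&\ge 0 &&(\forall v\in V). &&\text{(5c)}
\end{aligned}$$

It has $m(|V|+1)$ constraints. Let $P$ be its solution set and $A$ its constraint matrix. Every row of $A$ is a *tail difference*, that is, a vector $\chi^S-\chi^T$ with $S,T\in\mathcal T$. For (5a), take $T=\emptyset$, and for (5c), use (4). The redundant bounds $x_v\le1$ are of the same form and may be included.

The edges of $G$ enter the proof only through our first statement.

**Proposition 3.1.** *The integer points of $P$ are exactly the incidence vectors of the feasible selections.*

*Proof.* The integer solutions of (5a) and (5c) are the incidence vectors of the selections $\{v_1,\dots,v_m\}$. For such a vector, (5b) says

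$$v\le v_i\ \Longrightarrow\ \mu_j(v)\le v_j\qquad(\forall i\neq j)(\forall v\in V_i). \tag{6}$$

Suppose that the selection is a clique and that $v\le v_i$. By (3), the minimum of the edges $\{v,\mu_j(v)\}$ and $\{v_i,v_j\}$ is an edge, namely $\{v,\mu_j(v)\wedge v_j\}$. As $\mu_j(v)$ is the smallest neighbour of $v$ in $V_j$, we get $\mu_j(v)\le v_j$.

Conversely, (6) gives $\mu_j(v_i)\le v_j$ and $\mu_i(v_j)\le v_i$. Hence $\{v_i,v_j\}$ is the maximum of the edges $\{v_i,\mu_j(v_i)\}$ and $\{\mu_i(v_j),v_j\}$, and so it is an edge by (3). □

Next, we introduce the rounding. It is defined for all real vectors, including those outside $P$.

**Definition 3.2.** *For $x\in\mathbb R^V$ and $\lambda\in(0,1]$, let $R_\lambda x$ be the vector with tail sums*

$$(R_\lambda x)(T)=\lfloor x(T)+1-\lambda\rfloor\qquad(\forall T\in\mathcal T). \tag{7}$$

The right-hand side is $0$ for $T=\emptyset$. Thus (4) defines such a vector, and this vector is integral. For $\lambda=1$, we simply round all tail sums down.

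**Lemma 3.3.** *Let $S,T\in\mathcal T$ and $b\in\mathbb Z$. If $x$ satisfies $x(S)-x(T)\le b$, then so does $R_\lambda x$. The same holds for the equation $x(S)-x(T)=b$.*

*Proof.* We have

$$\lfloor x(S)+1-\lambda\rfloor\le\lfloor x(T)+b+1-\lambda\rfloor=\lfloor x(T)+1-\lambda\rfloor+b,$$

with equality if $x(S)=x(T)+b$. □

**Theorem 3.4.** *Let a finite set $V$ be partitioned into totally ordered subsets. Then every matrix $M$ whose rows are tail differences is totally unimodular. In particular, $A$ is totally unimodular.*

*Proof.* Let $B$ be a non-singular square submatrix of $M$ with row set $K$ and column set $J$. For an integer vector $b$, the system

$$(Mx)_K=b,\qquad x_v=0\quad(\forall v\notin J)$$

has exactly one solution $x$, and $x_J=B^{-1}b$. In view of (4), Lemma 3.3 applies to each of these equations. So $R_1x$ is a solution too, which means that $x=R_1x$ is integral. Letting $b$ run through the unit vectors shows that $B^{-1}$ is integral. The integers $\det B$ and $\det B^{-1}$ have product $1$, hence $\det B=\pm1$. □

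We turn to the network structure. A matrix $A$ is *cographic* if the column matroid of $(I\mid A)$ is dual to the cycle matroid of a graph. To verify this definition, we use two textbook facts [Oxl06]. The node-arc incidence matrix of a digraph represents its cycle matroid, and two matrices whose row spaces are orthogonal complements represent dual matroids.

**Theorem 3.5.** *The matrix $A$ is cographic. Moreover, the substitution $y_T=x(T)$ turns System (5) into a dual network flow problem with node set $\mathcal T$.*

*Proof.* By (4), the substitution is a linear bijection from $\mathbb R^V$ onto $\{y\in\mathbb R^{\mathcal T}\mid y_\emptyset=0\}$. It turns $x(S)-x(T)\le b$ into $y_S-y_T\le b$, and an equation is a pair of such inequalities. This is a dual network flow problem.

Every column of $(A^{\top}\mid -I)$ is a tail difference $\chi^S-\chi^T$. Form a digraph $D$ on $\mathcal T$ with an arc from $T$ to $S$ for each column. Let $N$ be its incidence matrix without the redundant row of the node $\emptyset$. Then $(A^\top\mid -I)=ZN$, where $Z$ has the columns $\chi^T$ for $T\in\mathcal T\setminus\{\emptyset\}$. The square matrix $Z$ is non-singular by (4), so $(A^\top\mid -I)$ represents the cycle matroid of $D$. Its row space is the orthogonal complement of that of $(I\mid A)$. □

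Written out, with $y_\emptyset$ standing for $0$, the transformed system is

$$y_{V_i}=1,\qquad y_{T_v}\le y_{T_{\mu_j(v)}},\qquad y_{T_v\setminus\{v\}}\le y_{T_v}, \tag{8}$$

with the same index ranges as in (5). This is the dual-flow formulation, Model (9) in [BGMS18]. Its matrix is totally unimodular as well: apply Theorem 3.4 to the partition of its variables into singletons.

The convex hull follows from the same lemma.

**Theorem 3.6.** *Let $x\in P$, and let $0=\lambda_0<\lambda_1<\dots<\lambda_r=1$ be the distinct values of its tail sums. Then each $R_{\lambda_k}x$ with $k\ge1$ is the incidence vector of a feasible selection, and*

$$x=\sum_{k=1}^r(\lambda_k-\lambda_{k-1})\,R_{\lambda_k}x. \tag{9}$$

*Consequently, $P$ is the convex hull of the incidence vectors of the feasible selections.*

*Proof.* By Lemma 3.3, each $R_{\lambda_k}x$ is an integer point of $P$, so Proposition 3.1 gives the first claim. If a tail $T$ has $x(T)=\lambda_s$, then (7) shows that $(R_{\lambda_k}x)(T)$ equals $1$ for $k\le s$ and $0$ for $k>s$. Both sides of (9) therefore have sum $\lambda_s$ on $T$, and (9) follows from (4). Its coefficients are positive and add up to $1$. Hence $P$ lies in the convex hull, and the reverse inclusion holds by Proposition 3.1. □

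For $x\in P$, the map $R_\lambda$ sets $y_T$ to $1$ if $y_T\ge\lambda$ and to $0$ otherwise. In the variables of (8), Equation (9) is thus exactly the decomposition in [BGMS18, Theorem 3.10]. All four statements from the introduction are now proved.

**Example 3.7.** *In Example 2.3, the point $x=(\frac12,\frac14,\frac14\mid\frac14,\frac12,\frac14)$ lies in $P$. Its sums over the non-empty tails are $(1,\frac12,\frac14\mid 1,\frac34,\frac14)$. Rounding with $\lambda=\frac14,\frac12,\frac34,1$ gives the cliques $\{a_3,b_3\}$, $\{a_2,b_2\}$, $\{a_1,b_2\}$ and $\{a_1,b_1\}$, whose average is $x$.*

## 4 Comparison with Earlier Proofs

**The Original Proof.** In [BGMS18], the correctness of the formulation is shown by aggregating constraints, reducing coefficients and distinguishing cases by smallest and largest neighbours. Proposition 3.1 replaces this by one minimum and one maximum of two edges.

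Total unimodularity is derived there from Ghouila-Houri's criterion, by giving the chosen columns of each subset alternating signs. Threshold rounding is then developed separately. Both constructions are special cases of Definition 3.2. Indeed, for a column set $J$, the vector

$$\chi^J-2R_1\!\left(\tfrac12\chi^J\right)$$

has tail sums $|J\cap T|\bmod 2$, so it is precisely that alternating signing. Applying $R_1$ to the solution of a non-singular subsystem instead gives the determinant directly, and the criterion is no longer needed.

**Zuckerberg's Method.** The method of [BS22] assigns to each variable a subset of $[0,1)$ of prescribed measure and checks a set-theoretic condition for each constraint. We have not seen the supplement to that article, so our comparison is with the method as presented in its main text. Theorem 3.6 can be read as such a construction with consecutive intervals, and we claim no novelty for this decomposition. A convex-hull description for one right-hand side does not by itself give total unimodularity, however. Here both follow directly from Lemma 3.3, without set characterizations and without the theorem of Hoffman and Kruskal [HK56].

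**Network Matrices.** The factorization in Theorem 3.5 shows that $A^\top$ is a network matrix. One could therefore quote Tutte's theorem that such matrices are totally unimodular (see [Sch98, Section 19.3]). This moves the work into the cited result, whose usual proof combines closure under taking submatrices with an induction for incidence matrices. The proof of Theorem 3.4 needs neither step, because deleting a column only adds the equation $x_v=0$, which the rounding preserves.

## 5 Conclusion

We have reproved the structural results of [BGMS18] under their original hypotheses, namely for staircase instances in which every node has a neighbour in each other subset. Closure of the edges under minimum and maximum identifies the integer solutions. The tail sums are the potentials of the dual flow problem. Rounding them proves total unimodularity when applied to a non-singular subsystem, and it gives the convex hull when applied to a fractional solution.
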